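\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\dg}{\mathop{\mathrm{diag}}}
\newcommand{\cost}{\mathop{\mathrm{cost}}}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myremark}{Remark}

\title{Sharp Bounds for Gram Matrix Approximation by Rescaled Columns, for Every Spectrum and Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the Gram matrix $AA^T$ of a real matrix can be approximated by $CC^T$, where $C$ consists of $c$ optimally chosen and rescaled columns of $A$. For every list of singular values and every unitarily invariant norm, including the trace norm and all other Schatten $p$-norms, we give a formula for the worst-case error over matrices with these singular values. The formula is exact up to absolute constant factors in the error and in $c$. When the singular values decay, the optimal error can be far below the rate $c^{-1/2}$ of random sampling and of stable rank bounds. For example, if $\sigma_j^2=j^{-\alpha}$ with $\alpha>1$ and the rank is large compared to $c$, then the two-norm error has order $c^{-\alpha/2}$. The upper bounds are existence results. The lower bounds hold even if negative weights are allowed.
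\end{abstract}

\begin{AM}
15A18, 15A42, 15A60, 65F35, 65F55.
\end{AM}

\section{Introduction}
A basic operation in randomized linear algebra replaces a matrix $A\in\R^{m\times n}$ by a matrix $C\in\R^{m\times c}$ of selected and rescaled columns, so that $CC^T\approx AA^T$. It is used for matrix multiplication \cite{DKM1}, low-rank approximation \cite{DKM2}, graph sparsification \cite{BSS}, and eigenvector approximation \cite{BMR}.

Drineas and Ipsen \cite{DI} showed that the error in the Gram matrix controls low-rank approximation errors, with or without a singular value gap. For an orthogonal projector $P$ and the Schatten $p$-norms with $p$ even or infinite,
\begin{equation}\label{e_di}
\Big|\,\|(I-P)A\|_{S_p}^2-\|(I-P)C\|_{S_p}^2\Big|\ \le\ \|AA^T-CC^T\|_{S_{p/2}}.
\end{equation}
In particular, the Frobenius norm on the left requires the trace norm on the right. They called for a study of the trace norm, and pointed to the lack of bounds on the right-hand side for general $p$.

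The best known results concern two norms. Independent sampling gives a Frobenius norm error $\|A\|_F^2/\sqrt c$ \cite{DKM1}, and two-norm bounds in terms of the stable rank $\|A\|_F^2/\|A\|_2^2$ \cite{RV,HI}. Cohen, Nelson and Woodruff \cite{CNW}, building on Batson, Spielman and Srivastava \cite{BSS}, removed the logarithm from the latter. They showed that a two-norm error $\delta<\|A\|_2^2$ can be reached with
\begin{equation}\label{e_cnw}
c=O\big(\|A\|_2^2\,\|A\|_F^2/\delta^2\big)
\end{equation}
columns. These errors all decrease like $c^{-1/2}$. Lower bounds with this rate are known for flat spectra, such as that of the complete graph \cite{ST}. Yet the error vanishes for $c=m(m+1)/2$, by Carath\'eodory's theorem; see also the exact representations in \cite{HI}. Moreover, the Frobenius norm problem is an instance of kernel quadrature, where exactness on a subspace is known to give faster rates \cite{HOL}.

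Our goal is to find the true size of the error. We determine, up to absolute constants, the worst-case error of the best $c$ rescaled columns as a function of the whole spectrum, in every unitarily invariant norm. To our knowledge this is new already for the two-norm.

\paragraph{Overview}
We fix the notation for singular values and norms (Section~\ref{s_norms}), define the approximation error (Section~\ref{s_error}), and state the main results (Section~\ref{s_high}). Then we prove the upper bound (Section~\ref{s_upper}) and the lower bound (Section~\ref{s_lower}, Appendix~\ref{s_app}), and evaluate the formula in special cases (Section~\ref{s_eval}).

\subsection{Singular Values and Norms}\label{s_norms}
Let $\sigma_1\ge\cdots\ge\sigma_m>0$ be the singular values of $A\in\R^{m\times n}$, and set $\sigma_j=0$ for $j>m$. Assuming full row rank loses nothing, since we can restrict to the range of a non-zero matrix. We write
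$$\sigma=(\sigma_j)_{j\ge1},\qquad \lambda=(\sigma_j^2)_{j\ge1},\qquad \lambda_{>c}=(\sigma_j^2)_{j>c},\qquad i\vee j=\max\{i,j\},$$
and $\one_d$ is the sequence of $d$ ones.

The symbol $\nm{\cdot}$ denotes a symmetric gauge function on finitely supported sequences, and also the unitarily invariant norm obtained by applying it to singular values. A gauge function on $\R^m$ is extended to longer sequences by applying it to the $m$ entries of largest magnitude. The Schatten norm $\|\cdot\|_{S_p}$ corresponds to the $\ell_p$ norm, $1\le p\le\infty$. The cases $p=1,2,\infty$ are the trace norm $\|\cdot\|_*$, the Frobenius norm $\|\cdot\|_F$, and the two-norm $\|\cdot\|_2$.

The following facts \cite[Chapters III and IV]{Bhatia} are used throughout.
\begin{itemize}
\item If $Y$ has rank at most $r$, then $\sigma_{i+r}(X+Y)\le\sigma_i(X)$.
\item Passing to a submatrix, or multiplying by a contraction, does not increase any singular value. Passing to the diagonal does not increase $\nm{\cdot}$.
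\item The norm $\nm{\cdot}$ is monotone under weak majorization. If the $d$ largest entries of a non-negative sequence sum to at least $dt$, then the sequence weakly majorizes $t\one_d$. Weak majorization is preserved under concatenation.
\end{itemize}

\subsection{Approximation Error and Admissible Profiles}\label{s_error}
For a matrix $A$ with columns $a_1,\dots,a_n$ and weights $w\in\R^n$, set
$$E_A(w)=\sum_{l=1}^n (w_l-1)\,a_la_l^T.$$
Call $w$ {\em $c$-sparse} if it has at most $c$ non-zero entries. If also $w\ge0$, then $E_A(w)=CC^T-AA^T$, where $C$ consists of the columns $\sqrt{w_l}\,a_l$ with $w_l\neq0$.

\begin{definition}
The {\rm worst-case error} of $c$ columns for the spectrum $\sigma$ is
$$e_c(\sigma)=\sup_A\ \inf\big\{\nm{E_A(w)}:\ w\ge0 \text{ is $c$-sparse}\big\},$$
where $A$ ranges over all matrices with singular values $\sigma$ and any number of columns.
\end{definition}

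We describe $e_c(\sigma)$ by means of target values $s_i$ for the singular values of the error.

\begin{definition}\label{d_adm}
Let $k\ge1$ be an integer. A finitely supported sequence $s_1\ge s_2\ge\cdots\ge0$ with $s_k>0$ is a {\rm $k$-admissible profile} for $\sigma$ if
\begin{align}
&s_i\ge\sigma_i^2\quad\text{for } i>k,\label{e_a}\\
&k\,s_k\ge\sum_{j>k}\sigma_j^2,\label{e_b}\\
&\sum_{j=1}^m\ \max_{1\le i\le k}\ \min\Big\{i,\ \frac{\sigma_i^2\,\sigma_{i\vee j}^2}{s_i^2}\Big\}\ \le\ k.\label{e_c}
\end{align}
Set
$$\Phi_k(\sigma)=\min\Big\{\nm{\lambda},\ \inf\{\nm{s}: s\text{ is $k$-admissible}\}\Big\}.$$
\end{definition}

The term $\nm{\lambda}$ is the error of $w=0$. Condition (\ref{e_a}) reflects the small rank of $CC^T$, and (\ref{e_b}) reflects that the trace of the subdominant part is compressed into few directions. The main condition is (\ref{e_c}). It says that the coupling between the $j$th singular direction and the $i$ leading ones can be controlled in two ways. We can reproduce it exactly, at a price of $i$ columns, or to accuracy $s_i$, at the Monte Carlo price $\sigma_i^2\sigma_{i\vee j}^2/s_i^2$. Each direction $j$ pays the lower of the two prices, and pays only for its most expensive $i$.

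\subsection{Highlights of the Main Results}\label{s_high}
We state the general bounds (Section~\ref{s_gen}), a closed form for the two-norm (Section~\ref{s_two}), and explicit rates for Schatten $p$-norms (Section~\ref{s_sch}). The integer $K\geq 1$ and the number $L\ge1$ are absolute constants. They do not depend on the dimensions, the spectrum, or the norm.

\subsubsection{Matching bounds in every unitarily invariant norm}\label{s_gen}
Every admissible profile can be attained (Theorem~\ref{t_up}), and in the worst case nothing better can (Theorem~\ref{t_low}).

\begin{mytheorem}[Upper bound]\label{t_up}
Let $A$ have singular values $\sigma$, and let $s$ be $k$-admissible for $\sigma$. There is a matrix $C$ of at most $Kk$ rescaled columns of $A$ such that
$$\nm{AA^T-CC^T}\le L\,\nm{s}$$
holds for all unitarily invariant norms simultaneously.
\end{mytheorem}

\begin{proof}
See Section~\ref{s_upper}, and Theorem~\ref{t_up2} there.
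\end{proof}

By (\ref{e_di}), this single matrix $C$ reproduces the squared approximation errors of all orthogonal projectors, in all the norms there, to within $L\|s\|_{\ell_{p/2}}$.

\begin{mytheorem}[Lower bound]\label{t_low}
Fix $\sigma$, a unitarily invariant norm, an integer $c\ge1$, and $\delta>0$. Suppose that every matrix $A$ with singular values $\sigma$ has a real $c$-sparse $w$ with $\nm{E_A(w)}\le\delta$. Then $\Phi_{Kc}(\sigma)\le L\delta$.
\end{mytheorem}

\begin{proof}
See Section~\ref{s_lower}, and Theorem~\ref{t_low2} there.
\end{proof}

Together, the theorems give for every spectrum, every norm, and every $c\ge1$,
\begin{equation}\label{e_main}
e_{Kc}(\sigma)\le L\,\Phi_c(\sigma)\qquad\text{and}\qquad \Phi_{Kc}(\sigma)\le L\,e_c(\sigma).
\end{equation}

\subsubsection{The number of columns for the two-norm}\label{s_two}
Here the optimization over profiles disappears.

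\begin{mycorollary}[Two-norm]\label{c_two}
Let $0<\delta<\sigma_1^2/L$. Let $c$ be the smallest number such that every $A$ with singular values $\sigma$ has at most $c$ rescaled columns with $\|AA^T-CC^T\|_2\le\delta$. Then $c$ is within an absolute constant factor of
$$\mathcal N(\delta)=\sum_{j=1}^m\ \max_{1\le i\le m}\ \min\Big\{i,\ \frac{\sigma_i^2\,\sigma_{i\vee j}^2}{\delta^2}\Big\}.$$
\end{mycorollary}

\begin{proof}
See Section~\ref{s_evtwo}.
\end{proof}

The $j$th summand is at most $\sigma_1^2\sigma_j^2/\delta^2$, and it is at most $m$. Thus Corollary~\ref{c_two} contains (\ref{e_cnw}), and Carath\'eodory's count up to a constant. It can be much smaller than both. For $\sigma_j^2=j^{-\alpha}$ with $\alpha>1$, the number of columns drops from $O(\delta^{-2})$ to $O(\delta^{-2/\alpha})$, as Corollary~\ref{c_power} shows.

\subsubsection{Rates in Schatten $p$-norms}\label{s_sch}
Algebraic decay leads to three regimes.

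\begin{mycorollary}[Algebraic decay]\label{c_power}
Let $\sigma_j^2=j^{-\alpha}$ for $1\le j\le m$, with $\alpha>1$. Let $1\le p\le\infty$, and
$$\beta=\min\Big\{\frac\alpha2,\ \ \frac\alpha2+\frac14-\frac1{2p},\ \ \alpha-\frac1p\Big\}.$$
Assume $m\ge2Kc$. If $p\ne2$ and $\alpha\ne\frac12+\frac1p$, then the worst-case error in the Schatten $p$-norm satisfies $e_c(\sigma)\asymp c^{-\beta}$, with constants that depend only on $\alpha$ and $p$. In the two excluded cases this holds up to a power of $\log(c+1)$.
\end{mycorollary}

\begin{proof}
See Section~\ref{s_evpower}.
\end{proof}

In the trace norm, the error has order $c^{1-\alpha}$ for $1<\alpha<3/2$, so rescaled columns are as accurate as a best rank-$c$ approximation of $AA^T$. For $\alpha>3/2$ they are not, and the order is $c^{1/4-\alpha/2}$.

Theorem~\ref{t_up} also gives simple bounds that involve only norms of $A$.

\begin{mycorollary}[Bounds in terms of norms]\label{c_norm}
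For every $A$, $c\ge1$ and $1\le p\le\infty$ there is a matrix $C$ of at most $c$ rescaled columns with
$$\|AA^T-CC^T\|_{S_p}\le L'\cdot
\begin{cases}
c^{-1/2}\,\|A\|_{S_{4p/(p+2)}}^2, & p\le2,\\[2pt]
c^{-1/2}\,\|A\|_{S_p}\|A\|_F+c^{1/p-1}\,\|A\|_F^2, & p\ge2,
\end{cases}$$
where $L'$ is an absolute constant.
\end{mycorollary}

\begin{proof}
See Section~\ref{s_evnorm}.
\end{proof}

Corollary~\ref{c_norm} uses only the Monte Carlo price in (\ref{e_c}). For finite $p$, bounds with this rate are also accessible through random sampling and noncommutative moment inequalities \cite{JX}.

\begin{myremark}[Scope of the bounds]
\begin{itemize}
\item The bounds are sharp in the worst case over matrices with a given spectrum. An individual matrix can be much easier.
\item The proof of Theorem~\ref{t_up} shows that the columns exist. We make no claim about the cost of finding them.
\item The constants produced by the proofs are large, and have not been optimized.
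\end{itemize}
\end{myremark}

\section{Existence of accurate column selections}\label{s_upper}
We prove a partial coloring lemma for many matrices at once (Section~\ref{s_color}), iterate it to approximate the identity with different accuracies in different directions (Section~\ref{s_sparse}), and deduce the upper bound (Section~\ref{s_sv}).

Sparsification by repeated partial coloring is due to Reis and Rothvoss \cite{RR}. Second-order arguments with a regularized objective appear in \cite{PV}, and in \cite{LWZ}, which also allows linear constraints. Our potential is a rectangular form of the barrier in \cite{BSS}. The additional requirement here is to control an unbounded number of matrices, each at its own accuracy, without a loss that grows with their number.

\subsection{Simultaneous partial coloring}\label{s_color}
In the next lemma all matrices share one exceptional set of indices. Beyond that, each matrix is charged only in terms of its number of rows.

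\begin{lemma}\label{l_color}
For each $g$ in a finite non-empty set $\mathcal G$, let $\epsilon_g>0$, let $p_{g1},\dots,p_{gN}\in\R^{d_g}$, and let $q_{g1},\dots,q_{gN}$ be vectors in some Euclidean space, with
$$P_g=\sum_l p_{gl}p_{gl}^T\preceq I,\qquad Q_g=\sum_l q_{gl}q_{gl}^T\preceq I.$$
Set $\omega_g=\big(d_g\min\{d_g,\tr P_g+\tr Q_g\}\big)^{1/2}$. Assume that
\begin{enumerate}
\item $\mathcal H\subset\R^N$ is a subspace of codimension at most $N/8$;
\item all but at most $N/8$ indices $l$ satisfy $\|q_{gl}\|_2\le\epsilon_g$ for every $g$;
\item $\sum_g(1+2\omega_g/\epsilon_g^2)\le N/8$.
\end{enumerate}
Then there is $z\in[-1,1]^N\cap\mathcal H$ with at least $N/2$ entries equal to $\pm1$, and
$$\Big\|\sum_l z_l\,p_{gl}q_{gl}^T\Big\|_2\le L_0\,\epsilon_g\qquad\text{for all }g,$$
where $L_0$ is an absolute constant.
\end{lemma}

\begin{proof}
We take $z$ from a maximizer of a potential.

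\paragraph{1. The potential}
Let $F_g(z)=\epsilon_g^{-1}\sum_l z_lp_{gl}q_{gl}^T$. For $b_g>\|F_g(z)\|_2^2$ define
$$R_g=(b_gI-F_gF_g^T)^{-1},\qquad \phi_g(z,b_g)=b_g+\frac{\tr R_g}{d_g}.$$
Note that $\phi_g\ge b_g+1/b_g\ge2$. With $\gamma=\max\{1,\ln|\mathcal G|\}$, maximize
$$\Psi(z,b)=\frac{40}{N}\|z\|_2^2-\frac1\gamma\ln\sum_g\phi_g(z,b_g)^\gamma$$
over $z\in[-1,1]^N\cap\mathcal H$ and all such $b$. At $z=0$ and $b_g=1$ we have $\Psi\ge-1-\ln2$. Wherever $\Psi\ge-1-\ln2$, we have
$$\|F_g\|_2^2\le\phi_g\le2e^{41}\qquad\text{for all }g.$$
There $b_g$ is bounded, and $b_g-\|F_g\|_2^2$ is bounded away from zero. So a maximizer $(z,b)$ exists, and it satisfies the claimed norm bounds with $L_0=(2e^{41})^{1/2}$. Stationarity in $b_g$ gives
\begin{equation}\label{e_stat}
\tr R_g^2=d_g.
\end{equation}

\paragraph{2. Second derivatives}
Fix $g$ and omit it from the notation. The second derivative of $\phi$ with respect to $z$, in the direction $y$, is
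$$\phi''(y)=\frac2d\Big(\|R\dot F\|_F^2+\|R(\dot FF^T+F\dot F^T)R^{1/2}\|_F^2\Big),\qquad \dot F=F(y),\quad F=F(z).$$
This is a positive semi-definite quadratic form in $y$. Set $h_l=Fq_l/\sqrt b$. Then $\sum_lh_lh_l^T\preceq I$, and this sum has trace at most $\tr Q$. For the $l$th coordinate vector $e_l$,
\begin{equation}\label{e_second}
\phi''(e_l)\le\frac{2}{d\epsilon^2}\Big(\|q_l\|_2^2\|Rp_l\|_2^2+2b\,\|Rp_l\|_2^2\,h_l^TRh_l+2b\,\|Rh_l\|_2^2\,p_l^TRp_l\Big).
\end{equation}
A matrix $0\preceq Y\preceq I$ satisfies $\tr(RY)\le\|R\|_F\|Y\|_F\le(d\tr Y)^{1/2}$ by (\ref{e_stat}). Therefore
$$\sum_l(p_l^TRp_l+h_l^TRh_l)\le2\omega,$$
and at most $2\omega/\epsilon^2$ of these summands exceed $\epsilon^2$.

Call $l$ {\em good} if it is not an exception in assumption 2, and if for every $g$ its summand is at most $\epsilon_g^2$. By (\ref{e_stat}), both $\sum_l\|Rp_l\|_2^2$ and $\sum_l\|Rh_l\|_2^2$ are at most $d$. So (\ref{e_second}) implies
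\begin{equation}\label{e_good}
\sum_{l\text{ good}}\phi_g''(e_l)\le2+8b_g\le9\phi_g\qquad\text{for all }g.
\end{equation}

\paragraph{3. Many entries are $\pm1$}
Suppose that more than $N/2$ entries have $|z_l|<1$. Let $\mathcal W$ consist of all $y\in\mathcal H$ that are supported on good indices with $|z_l|<1$, and are orthogonal to all gradients $\nabla_z\phi_g$. The three assumptions give $\dim\mathcal W\ge N/8$. For $y\in\mathcal W$,
$$\Psi''(y)=\frac{80}{N}\|y\|_2^2-\sum_g\pi_g\frac{\phi_g''(y)}{\phi_g},\qquad \pi_g=\frac{\phi_g^\gamma}{\sum_{g'}\phi_{g'}^\gamma}.$$
Since $\phi_g''$ is positive semi-definite, its trace on $\mathcal W$ is at most the sum in (\ref{e_good}). Hence the trace of $\Psi''$ on $\mathcal W$ is at least $10-9>0$. But $z$ can move both ways along every direction in $\mathcal W$, which contradicts maximality.
\end{proof}

\subsection{Approximation of the identity with graded accuracy}\label{s_sparse}
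Let $x_1\ge\cdots\ge x_m>0$, where $x_j$ is the number of columns allotted to direction $j$. For $\xi\ge1$ define
$$\Gamma_\xi=\dg\Big(\sqrt{\min\{1,x_j/\xi\}}\Big)_{j=1}^m,$$
and let $\Pi_G$ be the coordinate projector onto a set $G$ of indices.

\begin{theorem}\label{t_sparse}
Let $v_1,\dots,v_n\in\R^m$ with $\sum_lv_lv_l^T=I$. Let $x_1\ge1$ and $M=\sum_jx_j$. Consider a collection of disjoint non-empty sets $G\subset\{j:x_j\ge1\}$, and put $\xi_G=\min_{j\in G}x_j$. There is $w\ge0$ with at most $K_0M$ non-zero entries, where $K_0$ is an absolute integer, such that $\Delta=\sum_l(w_l-1)v_lv_l^T$ satisfies
\begin{align}
&\Delta_{ij}=0\quad\text{whenever } i\le x_j,\label{e_s1}\\
&\|\Gamma_1\Delta\Gamma_1\|_2\le1,\label{e_s2}\\
&\|\Pi_G\,\Delta\,\Gamma_{\xi_G}\|_2\le\xi_G^{-1/2}\quad\text{for all }G.\label{e_s3}
\end{align}
\end{theorem}

\begin{proof}
Let $X=\dg(x_j)$. We start from $w_l=1$, so that $\Delta=0$, and shrink the support of $w$ in rounds. We maintain (\ref{e_s1})--(\ref{e_s3}) and $\tr(X\Delta)=0$.

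\paragraph{1. One round}
Suppose the support has size $N>K_0M$, where $K_0\ge32$. Put $\mu=M/N$, and $u_l=\sqrt{w_l/2}\,v_l$ for $l$ in the support. The maintained conditions give
\begin{equation}\label{e_inv}
\sum_l\Gamma_1u_lu_l^T\Gamma_1\preceq I,\qquad \sum_lu_l^TXu_l=M/2.
\end{equation}
We apply Lemma~\ref{l_color} to the following families.
\begin{itemize}
\item For each $G$, take $p_l=\Pi_Gu_l$, viewed in $\R^{|G|}$, and $q_l=\Gamma_{\xi_G}u_l$. Let $\epsilon_G^2=64\mu/\xi_G$. Here $\omega_G\le|G|$.
\item For one more family, take $p_l=q_l=\Gamma_1u_l$, viewed in the span of these $N$ vectors. Let $\epsilon_0^2=64\sqrt\mu$. Here $\omega_0\le\sqrt{NM}=N\sqrt\mu$, because $\Gamma_1^2\preceq X$.
\end{itemize}
The diagonal matrices $\Pi_G$ and $\Gamma_{\xi_G}$ are dominated by $\Gamma_1$. So (\ref{e_inv}) gives $P_g\preceq I$ and $Q_g\preceq I$ for all families.

Let $\mathcal H$ consist of all $z$ for which $Z=\sum_lz_lu_lu_l^T$ has $\tr(XZ)=0$, and $Z_{ij}=0$ whenever $i\le x_j$. Its codimension is at most $M+1\le N/8$. By (\ref{e_inv}), all but at most $N/8$ indices have $u_l^TXu_l\le4\mu$. They satisfy $\|\Gamma_\xi u_l\|_2^2\le4\mu/\xi$ for every $\xi\geq 1$, which gives assumption 2. Finally, $\sum_G|G|\xi_G\le M$, so
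$$\sum_g\Big(1+\frac{2\omega_g}{\epsilon_g^2}\Big)\le(M+1)+\frac N{32}+\frac N{32}\le\frac N8.$$
Take $z$ from Lemma~\ref{l_color}, with its sign chosen so that at least $N/4$ entries equal $-1$. Replace $w_l$ by $w_l(1+z_l)\ge0$.

\paragraph{2. Accumulated error}
The round adds $2Z$ to $\Delta$, which preserves the linear conditions. It increases the left side of (\ref{e_s2}) by at most $16L_0\mu^{1/4}$, and that of (\ref{e_s3}) by at most $16L_0\mu^{1/2}\xi_G^{-1/2}$. From one round to the next, $\mu$ grows by a factor of at least $4/3$, and $\mu<1/K_0$ in every round. So the sum of $\mu^{1/4}$ over the rounds performed so far is at most $15K_0^{-1/4}$. If $K_0\ge(240L_0)^4$, then (\ref{e_s2}) and (\ref{e_s3}) hold after every round. We stop as soon as $N\le K_0M$.
\end{proof}

\subsection{Singular values of the error}\label{s_sv}
We now choose the numbers $x_j$ according to (\ref{e_c}).

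\begin{theorem}\label{t_up2}
Let $A$ have singular values $\sigma$, let $s$ be $k$-admissible, and let $K_1=18K_0$. There is a $K_1k$-sparse $w\ge0$ such that $E=E_A(w)$ satisfies
$$\sigma_{2i-1}(E)\le22\,s_i\quad(i\le k),\qquad \sigma_{K_1k+i}(E)\le s_i\quad(i>k).$$
Consequently $\nm{E}\le(45+22K_1)\nm{s}$ in every unitarily invariant norm.
\end{theorem}

\begin{proof}
By the SVD and unitary invariance, we may assume that $a_l=\Sigma v_l$ with $\Sigma=\dg(\sigma_j)$ and $\sum_lv_lv_l^T=I$. Then $E=\Sigma\Delta\Sigma$.

\paragraph{0. Set up}
Let $k'=\min\{k,m\}$. Round $\sigma_j$ for $j\le m$, and $s_i$ for $i\le k'$, up to the nearest integer powers of two, $\hat\sigma_j$ and $\hat s_i$. The singular values of $E$ are at most those of $\hat E=\hat\Sigma\Delta\hat\Sigma$, where $\hat\Sigma=\dg(\hat\sigma_j)$. Define
$$x_j=\max_{i\le k'}\min\Big\{i,\frac{\hat\sigma_i^2\hat\sigma_{i\vee j}^2}{\hat s_i^2}\Big\}+
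\begin{cases}1,&j\le k,\\ \sigma_j^2/s_k,&j>k.\end{cases}$$
By (\ref{e_a}) we have $\sigma_j^2\le s_k$ for $j>k$, so the $x_j$ are non-increasing. By (\ref{e_b}) and (\ref{e_c}), their sum is at most $18k$.

Partition $\{1,\dots,k'\}$ into maximal intervals $G$ on which both $\hat\sigma_i$ and $\hat s_i$ are constant, with values $\hat\sigma_G$ and $\hat s_G$. Take $w$ from Theorem~\ref{t_sparse}. With $\rho_j=\hat\sigma_j/\sqrt{x_j}$, the definition of $x_j$ implies
\begin{equation}\label{e_alt}
x_j\ge i\quad\text{or}\quad\hat\sigma_i\rho_j\le\hat s_i,\qquad\text{for all } i\le k',\ j\ge i.
\end{equation}
Split $\hat E=T+B+U+U^T$. Here $T$ contains the entries with both indices above $k$, the matrix $B$ contains the diagonal blocks $G\times G$, and $U$ contains the blocks $G\times\{j:j>\max G\}$.

\paragraph{1. The trailing block}
For $j>k$ we have $\hat\sigma_j^2\le4s_k\min\{1,x_j\}$. So (\ref{e_s2}) gives $\|T\|_2\le4s_k$.

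\paragraph{2. The diagonal blocks}
Let $g=\max G$, so that $\xi_G=x_g$. If $x_g\ge g$, then the block $G\times G$ vanishes by (\ref{e_s1}). Otherwise (\ref{e_alt}) with $i=j=g$ gives $\hat\sigma_G^2\xi_G^{-1/2}\le\hat s_G$. Since $\Gamma_{\xi_G}$ is the identity on $G$, the block has norm at most $\hat s_G$ by (\ref{e_s3}).

\paragraph{3. The off-diagonal blocks}
By (\ref{e_s3}), the matrix
$$Z_G=\big(\Delta_{ij}\sqrt{x_j}\big)_{i\in G,\ j>\max G}$$
has two-norm at most one. The block of $U$ in the rows $G$ is $Z_G$, with column $j$ multiplied by $\hat\sigma_G\rho_j$. By (\ref{e_alt}) and (\ref{e_s1}), this column vanishes unless $\hat\sigma_G\rho_j\le\hat s_G$.

Fix a power of two $t$ and an integer $r\ge0$. Let $U_{t,r}$ be the part of $U$ that retains, for each $G$ with $\hat s_G=t$, the columns $j$ with
$$2^{-r-1}t<\hat\sigma_G\rho_j\le2^{-r}t.$$
Different intervals with the same $\hat s_G$ have different powers of two $\hat\sigma_G$. Hence the retained blocks share neither rows nor columns, and $\|U_{t,r}\|_2\le2^{-r}t$. Sum over $r\geq 0$ and over $t\le\hat s_i$. This shows that the rows of $U$ with index at least $i$ form a matrix of norm at most $4\hat s_i$.

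\paragraph{4. Conclusion}
For $i\le k'$, the principal submatrix of $\hat E$ with indices at least $i$ has norm at most $4s_k+\hat s_i+8\hat s_i\le22s_i$. Padded with zeros, it differs from $\hat E$ by a matrix of rank at most $2(i-1)$. This proves the first bound, which is trivial for $i>m$. The second bound follows from (\ref{e_a}), because $E+AA^T$ has rank at most $K_1k$.

Thus the first $2k$ singular values of $E$ contribute at most $44\nm{s}$ to the norm. Those up to position $(K_1+1)k$ contribute at most a further $22K_1\nm{s_k\one_k}\le22K_1\nm{s}$, and the remaining ones at most $\nm{s}$.
\end{proof}

\section{Limits of column selection}\label{s_lower}
After stating the assumption (Section~\ref{s_ass}), we show that (\ref{e_a}) and (\ref{e_b}) are necessary (Section~\ref{s_rank}). For (\ref{e_c}) we construct hard matrices at one scale (Section~\ref{s_one}), and then divide the singular directions among the scales (Section~\ref{s_all}). This yields an admissible profile (Section~\ref{s_prof}).

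\subsection{Assumption}\label{s_ass}
Throughout this section we assume the hypothesis of Theorem~\ref{t_low}: every $A$ with singular values $\sigma$ has a real $c$-sparse $w$ with $\nm{E_A(w)}\le\delta$. The hypothesis carries over to matrices with smaller singular values.

\begin{lemma}\label{l_mono}
Let $B$ have $m$ rows and at most two non-zero entries per column, and let its $j$th row have Euclidean norm at most $\sigma_j$ for every $j$. Then $\nm{E_B(w)}\le2\delta$ for some real $c$-sparse $w$.
\end{lemma}

\begin{proof}
Each column $b$ satisfies $bb^T\preceq2\dg(b_j^2)$. So $BB^T\preceq2\Sigma^2$ with $\Sigma=\dg(\sigma_j)$, and $\sigma_j(B)\le\sqrt2\,\sigma_j$. Append zero columns, if necessary, to obtain an SVD $B=U\Sigma'V^T$ in which $V$ has $m$ orthonormal columns. The matrix $A=\Sigma V^T$ has singular values $\sigma$. Moreover $E_B(w)=YE_A(w)Y^T$, where $Y=U\Sigma'\Sigma^{-1}$ has two-norm at most $\sqrt2$.
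\end{proof}

\subsection{Rank and trace}\label{s_rank}
The subdominant singular values give two simple obstructions.

\begin{lemma}\label{l_rank}
We have $\nm{\lambda_{>c}}\le\delta$. If $\delta\le\nm{\lambda}/2$, then also
$$\frac1c\sum_{j>c}\sigma_j^2\ \le\ \theta,\qquad\text{where}\quad\theta=\frac{4\delta}{\nm{\one_c}}.$$
\end{lemma}

\begin{proof}
The first bound holds because $W=\sum_lw_la_la_l^T$ has rank at most $c$.

For the second, let the columns of $A$ be the $n=2^m$ vectors $n^{-1/2}(\pm\sigma_1,\dots,\pm\sigma_m)^T$, so that $AA^T=\Sigma^2$. Take $w$ from the assumption. The diagonal of $W$ is $\bar w\lambda$, where $\bar w=\sum_lw_l/n$. Thus $|\bar w-1|\,\nm{\lambda}\le\delta$, and $\bar w\ge1/2$. The principal submatrix of $W$ with indices above $c$ has rank at most $c$ and trace at least $\frac12\sum_{j>c}\sigma_j^2$. So its norm is at least $\nm{\one_c}\sum_{j>c}\sigma_j^2/(2c)$. Its norm is also at most $\delta+\nm{\lambda_{>c}}\le2\delta$.
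\end{proof}

\subsection{Hard matrices at one scale}\label{s_one}
We couple $r$ leading directions to a set $J$ of other directions, in such a way that direction $j\in J$ demands about $f_j$ columns.

\begin{lemma}\label{l_gadget}
There is an absolute constant $\eta_1>0$ with the following property. Let $r\ge1$ be an integer, $\tau>0$, and $0<t\le\tau^2$. Let $0<f_j\le r$ for $j$ in a finite set $J$, with
$$F=\sum_{j\in J}f_j\ \ge\ 16\,r\max\{1,\max_jf_j\}.$$
Then there is a matrix $B$ with $r$ leading rows, one further row for each $j\in J$, and at most two non-zero entries per column, such that:
\begin{enumerate}
\item The leading rows have norm at most $\tau$, and row $j\in J$ has norm at most $t\sqrt{f_j}/\tau$.
\item If a real $w$ has at most $\eta_1F$ non-zero entries, then the $r$ largest singular values of $E=E_B(w)$ sum to at least $\eta_1rt$.
\end{enumerate}
\end{lemma}

\begin{proof}
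Let $\eta_1=\eta_0/32$, with $\eta_0$ from Lemma~\ref{l_rigid}.

\paragraph{Case 1: The $f_j\le1$ sum to at least $F/2$}
Let $h=F/(4r)\ge4$. Since $r(h+1)\le F/2$, we can form $r$ disjoint groups of such indices, whose sums of $f_j$ lie in $[h,h+1]$. Assign one group to each leading row $i$. If its sum is $h'$, put $q_j=f_j/h'$, and create for each $j$ in the group the column
$$\tau\sqrt{q_j}\,e_i+\frac{t\sqrt{f_j}}{\tau}\,e_j.$$
The row norms are as claimed, and $E$ is block diagonal with one block per group.

At least $r/2$ groups meet the support of $w$ in a set $S$ with $|S|\le h/4$. In such a group, $\sum_{j\in S}q_j\le1/4$, and
$$E_{ii}=\tau^2\Big(\sum_{j\in S}q_jw_j-1\Big),\qquad E_{ij}=t\sqrt{h'}\,q_j(w_j-1).$$
If $\sum_{S}q_jw_j\le1/2$, then $|E_{ii}|\ge t/2$. Otherwise $\sum_Sq_j(w_j-1)\ge1/4$, and the Cauchy--Schwarz inequality gives
$$\sum_{j\in S}E_{ij}^2\ge\frac{t^2h'}{16|S|}\ge\frac{t^2}{4}.$$
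So at least $r/2$ blocks have two-norm at least $t/2$.

\paragraph{Case 2: The $f_j>1$ sum to at least $F/2$}
Their integer parts sum to at least $F/4$. Let $h=\lfloor F/(8r)\rfloor$, so that $h\ge F/(16r)\ge\max_jf_j$. Sort these indices by decreasing $f_j$, cut them into consecutive groups of size $h$, and ignore a last incomplete group. Let $\rho_g\le h$ be the smallest $\lfloor f_j\rfloor$ in group $g$. The first $h$ integer parts are at most $r$, and those after group $g$ are at most $\rho_g$. Hence $F/4\le hr+h\sum_g\rho_g$, which gives $\sum_g\rho_g\ge r$. Decrease the integers $\rho_g$ until their sum is $r$, and drop the groups with $\rho_g=0$.

Give group $g$ its own $\rho_g$ leading rows, and a $\rho_g\times h$ sign matrix $H$ from Lemma~\ref{l_rigid}. For each of these rows $i$, and each $j$ in the group, create the column
$$\frac{\tau}{\sqrt h}\,e_i+H_{ij}\,\frac t\tau\,e_j.$$
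The row norms are as claimed, since $\rho_g\le f_j$.

The submatrix of $E$ formed by the $r$ leading rows and the columns $J$ is block diagonal. Its block for group $g$ is $(t/\sqrt h)(S-H)$, where $S_{ij}=w_{ij}H_{ij}$. By Lemma~\ref{l_rigid}, this block has trace norm at least $\eta_0\rho_gt$, unless $w$ has more than $\eta_0\rho_gh$ non-zero entries in the group. Because $\eta_1F\le\eta_0rh/2$, the exceptional groups own at most $r/2$ rows. So this submatrix with $r$ rows has trace norm at least $\eta_0rt/2$.
\end{proof}

\subsection{Combination of the scales}\label{s_all}
The {\em scales} are the integers $a\ge0$ with $d_a=4^a\le\min\{2c,m\}$. Note that $\sum_ad_a\le3c$. For $1\le j\le m$ and $u>0$ define
$$f_{aj}(u)=\begin{cases}\min\big\{d_a,\ \sigma_{d_a}^2\sigma_{d_a\vee j}^2/u^2\big\},&u\le\sigma_{d_a}^2,\\ 0,&u>\sigma_{d_a}^2.\end{cases}$$
This is non-increasing in $u$ and in $j$. For a positive vector $t=(t_a)$, set
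$$\cost(t)=\sum_{j=1}^m\max_af_{aj}(t_a).$$
For a real vector $t$, let $\|t\|_\circ$ be $\nm{\cdot}$ applied to the concatenation of the sequences $t_a\one_{d_a}$. This is a norm.

A hard matrix must be fixed before we know at which scales the selected columns will be spent. The proof below uses duality to put a price on the error at each scale. It then distributes the directions so that no large set of scales can be neglected cheaply.

\begin{theorem}\label{t_scales}
With the assumption in Section~\ref{s_ass}, there is a positive vector $t$ with $\cost(t)\le2K_2c$ and $\|t\|_\circ\le L_2\delta$, where $K_2$ and $L_2$ are absolute constants.
\end{theorem}

\begin{proof}
The integer $K_2$ is chosen at the end.

\paragraph{1. Duality}
The set $\mathcal S=\{t>0:\cost(t)\le K_2c\}$ is non-empty, and closed under increasing the entries. Let $t$ be a convex combination of points $t^{(i)}\in\mathcal S$, with coefficients $\pi_i$. For each $a$, the points with $t_a^{(i)}\le2t_a$ carry at least half of the weight. So
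$$f_{aj}(2t_a)\le2\sum_i\pi_if_{aj}(t_a^{(i)}),$$
and therefore $\cost(2t)\le2K_2c$. It suffices to show that the infimum $\nu$ of $\|\cdot\|_\circ$ on the convex hull of $\mathcal S$ is at most an absolute multiple of $\delta$.

Assume $\nu>0$. This forces $m\ge2$, since otherwise the cost never exceeds one. Separate the convex hull from the open ball of radius $\nu$. We obtain a vector $y$ with $y^Tt\le\|t\|_\circ$ for all $t$, and $y^Tt\ge\nu$ on $\mathcal S$. Since entries of points in $\mathcal S$ may be increased, $y\ge0$. With $\kappa=K_2c/\nu$,
\begin{equation}\label{e_dual}
\max\{\cost(t),\ \kappa\,y^Tt\}\ge K_2c\qquad\text{for all }t>0.
\end{equation}

\paragraph{2. Distribution of the even indices}
Start with $x_j=0$ for all even $j\le m$, and process the scales in increasing order. At scale $a$, let $\gamma_a(u)$ be the sum of $f_{aj}(u)$ over those even $j$ that satisfy $f_{aj}(u)\ge2x_j$, for the current values $x_j$. Let $t_a$ be the largest of the numbers $u=2^{-i}\sigma_{d_a}^2$, $i=0,1,\dots$, with $\gamma_a(u)\ge\kappa y_au$. It exists, because $f_{aj}(u)=d_a\ge2x_j$ for small $u$. By maximality, or because $\gamma_a$ vanishes beyond $\sigma_{d_a}^2$,
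\begin{equation}\label{e_max}
\gamma_a(2t_a)\le2\kappa y_at_a.
\end{equation}
The terms of $\gamma_a(t_a)$ are at most $d_a$. So we can select some of them with a sum in $[\kappa y_at_a,\ \kappa y_at_a+d_a]$. For each selected $j$, overwrite $x_j$ by $f_{aj}(t_a)$, and make $a$ the owner of $j$.

At the end, let $J_a$ be the set of indices owned by $a$. Put $X_a=\sum_{j\in J_a}x_j$ and $X=\sum_aX_a$. Every overwrite at least doubles $x_j$, so all values ever written to $x_j$ sum to at most twice the last one. Therefore
\begin{equation}\label{e_own}
X_a\le\kappa y_at_a+d_a,\qquad \kappa\,y^Tt\le2X.
\end{equation}
For even $j$, the number $f_{aj}(2t_a)$ is below $2x_j$ or is a term of $\gamma_a(2t_a)$. By (\ref{e_max}) and (\ref{e_own}), the even indices contribute at most $6X$ to $\cost(2t)$. The summands of the cost are non-increasing in $j$, and the first is at most $2c$. Together with (\ref{e_dual}) at $2t$, this gives
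\begin{equation}\label{e_X}
\cost(2t)\le12X+2c,\qquad X\ge(K_2-2)\,c/12.
\end{equation}

\paragraph{3. Removal of scales that own too little}
Let $f_a^*=\max_jf_{aj}(t_a)$. Then $f_a^*\le1+4f_{aj}(2t_a)$ for all $j\le d_a$, where the term $1$ covers the case $t_a=\sigma_{d_a}^2$. The intervals $(d_a/4,d_a]$ are disjoint, and each contains at least $3d_a/4$ integers. So
\begin{equation}\label{e_fstar}
\sum_ad_af_a^*\le3c+\tfrac{16}3\cost(2t)\le14c+64X.
\end{equation}
Set $\eta=2^{-12}$ and $r_a=\lceil\eta d_a\rceil$. Call $a$ {\em usable} if $\eta X_a\ge16r_a\max\{1,\eta f_a^*\}$.

Suppose $a$ is not usable. If $\eta f_a^*\le1$, then $X_a\le16d_a/\eta$. If $\eta f_a^*>1$, then $\eta d_a>1$, so $r_a\le2\eta d_a$ and $X_a\le32\eta d_af_a^*$. By (\ref{e_fstar}),
\begin{equation}\label{e_usable}
\sum_{a\text{ usable}}X_a\ \ge\ X/2-(48/\eta+1)\,c.
\end{equation}

\paragraph{4. The hard matrix}
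For each usable $a$, apply Lemma~\ref{l_gadget} with
$$r=r_a,\qquad\tau=\sigma_{d_a},\qquad t=t_a,\qquad J=J_a,\qquad f_j=\eta x_j\le r_a.$$
Place the leading rows at odd indices in $(d_a/4,d_a]$, of which there are at least $r_a$. Place row $j\in J_a$ at the even index $j$. Different scales then use disjoint rows. Each row $j$ has norm at most $\sigma_j$: for leading rows because $j\le d_a$, and for the others because $x_j\le\sigma_{d_a}^2\sigma_j^2/t_a^2$.

Let $B$ consist of all these columns. Lemma~\ref{l_mono} provides a $c$-sparse $w$ with $\nm{E_B(w)}\le2\delta$. Let $\mathcal B$ be the set of usable scales on whose columns $w$ has at most $\eta_1\eta X_a$ non-zero entries. The $X_a$ of the other usable scales sum to at most $c/(\eta\eta_1)$. By (\ref{e_X}) and (\ref{e_usable}),
$$\sum_{a\in\mathcal B}(X_a-d_a)\ \ge\ \Big(\frac{K_2-2}{24}-\frac{48}\eta-\frac1{\eta\eta_1}-4\Big)c\ \ge\ \frac{K_2c}{48},$$
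once $K_2$ is a large enough absolute constant.

The matrix $E_B(w)$ is block diagonal over the scales. For $a\in\mathcal B$, Lemma~\ref{l_gadget} and $\eta d_a\le r_a\le d_a$ show that the singular values of its block weakly majorize $\eta\eta_1t_a\one_{d_a}$. Let $t_{\mathcal B}$ be $t$ with the entries outside $\mathcal B$ set to zero. Then (\ref{e_own}) gives
$$\frac{2\delta}{\eta\eta_1}\ \ge\ \|t_{\mathcal B}\|_\circ\ \ge\ \sum_{a\in\mathcal B}y_at_a\ \ge\ \frac1\kappa\sum_{a\in\mathcal B}(X_a-d_a)\ \ge\ \frac\nu{48}.$$
Thus $\nu\le96\,\delta/(\eta\eta_1)$.
\end{proof}

\subsection{Construction of an admissible profile}\label{s_prof}
It remains to merge the three obstructions.

\begin{theorem}\label{t_low2}
With the assumption in Section~\ref{s_ass}, every integer $K\ge2+8K_2$ satisfies $\Phi_{Kc}(\sigma)\le(4K+4L_2+1)\,\delta$.
\end{theorem}

\begin{proof}
If $\delta>\nm{\lambda}/2$, there is nothing to prove. Otherwise take $\theta$ from Lemma~\ref{l_rank} and $t$ from Theorem~\ref{t_scales}. Let $k=Kc$, and define
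$$s_i=\theta+\max\{t_a:4d_a>i\}\quad(i\le k),\qquad s_i=\sigma_i^2\quad(i>k),$$
where an empty maximum is zero. Lemma~\ref{l_rank} implies $\sigma_{2c}^2\le\theta$. So $s$ is non-increasing, and it satisfies (\ref{e_a}) and (\ref{e_b}).

\paragraph{Condition (\ref{e_c})}
Consider the term with indices $i\le k$ and $j$. If $s_i\ge\sigma_i^2$, the term is at most $\sigma_{i\vee j}^2/s_i\le\min\{1,\sigma_j^2/\theta\}$. The sum of these bounds over $j$ is at most $2c$.

If $s_i<\sigma_i^2$, then $i\le\min\{2c,m\}$, so $d_a\le i<4d_a$ for some scale $a$. Here $t_a\le s_i<\sigma_{d_a}^2$, and the term is at most $4f_{aj}(t_a)$. Hence the left side of (\ref{e_c}) is at most $2c+4\cost(t)\le k$.

\paragraph{The norm}
For $u\geq 0$, the number of $i$ with $\max\{t_a:4d_a>i\}>u$ is at most $4\sum_{a:\,t_a>u}d_a$. So the sequence of these maxima has norm at most $4\|t\|_\circ$, and
$$\nm{s}\le K\theta\,\nm{\one_c}+4\|t\|_\circ+\nm{\lambda_{>c}}\le(4K+4L_2+1)\,\delta.$$
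\end{proof}

Theorems~\ref{t_up} and~\ref{t_low} follow, with
$$K=\max\{K_1,\ 2+8K_2\},\qquad L=\max\{45+22K_1,\ 4K+4L_2+1\}.$$

\section{Evaluation of the bounds}\label{s_eval}
We derive the corollaries for the two-norm (Section~\ref{s_evtwo}), for algebraic decay (Section~\ref{s_evpower}), and in terms of norms of $A$ (Section~\ref{s_evnorm}).

\subsection{Two-norm}\label{s_evtwo}
The proof of Corollary~\ref{c_two} uses that $\mathcal N(\delta/u)\le u^2\mathcal N(\delta)$ for $u\ge1$.

\paragraph{Upper bound}
Let $\delta'=\delta/L$ and $k=\lceil\mathcal N(\delta')\rceil$. The choice $i=1$ shows that the $j$th summand of $\mathcal N(\delta')$ is at least $\min\{1,\sigma_j^2/\delta'\}$. Hence $\mathcal N(\delta')\ge1$, $\sigma_{k+1}^2\le\delta'$, and $\sum_{j>k}\sigma_j^2\le k\delta'$. So $\delta'\one_{k\vee m}$ is $k$-admissible. Theorem~\ref{t_up} gives the error $\delta$ with at most $Kk\le2KL^2\mathcal N(\delta)$ columns.

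\paragraph{Lower bound}
Suppose $c$ columns always suffice. Then $c\geq 1$, and $\Phi_k(\sigma)\le L\delta<\sigma_1^2$ for $k=Kc$ by Theorem~\ref{t_low}. So some $k$-admissible profile has $s_1\le2L\delta$. By (\ref{e_a}), $\sigma_i^2\le2L\delta$ for $i>k$. In $\mathcal N(2L\delta)$, the terms with $i>k$ are therefore at most one, and are dominated by the term with $i=1$. Now (\ref{e_c}) gives $\mathcal N(2L\delta)\le k$, and $\mathcal N(\delta)\le4L^2Kc$.

\subsection{Algebraic decay}\label{s_evpower}
We prove Corollary~\ref{c_power}. Implied constants may depend on $\alpha$ and $p$. By (\ref{e_main}) and $\nm{\lambda}\asymp1$, it suffices to estimate the smallest $\ell_p$ norm of a $k$-admissible profile, for $2k\le m$. Define
$$g(i)=\min\big\{i^{-1/2}k^{-\alpha/2},\ i^{1/2-\alpha}k^{-1/2}\big\},\qquad
R_i(u)=\sum_{j=1}^m\min\Big\{i,\frac{i^{-\alpha}(i\vee j)^{-\alpha}}{u^2}\Big\}.$$
The function $i^{1/p}g(i)$ is a power of $i$ with exponent $\frac1p-\frac12$ on $[1,\sqrt k]$, and with the smaller exponent $\frac1p+\frac12-\alpha$ on $[\sqrt k,k]$. Its maximum on $[1,k]$ equals $k^{-\beta}$, and is attained at some $i_*\in\{1,\sqrt k,k\}$.

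\paragraph{Lower bound}
An admissible profile has $R_i(s_i)\le k$ for $i\le k$. Keep only the terms $j\le h$, where $h=i\vee\lceil2k/i\rceil\le m$. Since $hi>k$, we must have $h(ih)^{-\alpha}/s_i^2\le k$. This means $s_i\gtrsim g(i)$. With $i=\lceil i_*\rceil$ we get $\|s\|_{\ell_p}\ge i^{1/p}s_i\gtrsim k^{-\beta}$.

\paragraph{Upper bound}
Comparison with integrals gives
$$R_i(u)\lesssim\min\{i^{-1/\alpha}u^{-2/\alpha},\ i^{1-2\alpha}u^{-2}\}.$$
Hence $R_i(v\,g(i))\lesssim k\,v^{-2/\alpha}$ for $v\ge1$. If both exponents above are non-zero, choose $0<\epsilon<1/2$ smaller than their magnitudes, and set
$$s_i=v\,g(i)\max\{i/i_*,\ i_*/i\}^{\epsilon}\quad(i\le k),\qquad s_i=\sigma_i^2\quad(i>k).$$
This sequence is non-increasing, and $\|s\|_{\ell_p}\lesssim v\,k^{-\beta}$ by summation of geometric series. For $i\le k$, it varies by a bounded factor between consecutive powers of two. So the left side of (\ref{e_c}) is at most a constant times
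$$\sum_{i=1,2,4,\ldots\le k}R_i(s_i)\ \lesssim\ k\,v^{-2/\alpha}.$$
Also $s_k\ge v\,k^{-\alpha}$. Thus $s$ is admissible if $v$ is a large constant. If one of the exponents is zero, use $\epsilon=0$, and let $v$ be a large multiple of $\log^{\alpha/2}(k+1)$. Then the sums lose only a power of $\log(k+1)$.

\subsection{Bounds in terms of norms}\label{s_evnorm}
We prove Corollary~\ref{c_norm}. For $c<K$, the weights $w=0$ suffice. Otherwise let $k=\lfloor c/K\rfloor$. Put $q=4p/(p+2)$ for $p\le2$, and $q=2$ for $p\ge2$. With $\mu=\|A\|_{S_q}^q/k$, set
$$s_i=\sqrt\mu\,\sigma_i^{2-q/2}+\begin{cases}\mu^{2/q},&i\le k,\\0,&i>k.\end{cases}$$
For $j>k$ we have $\sigma_j^q\le\mu$, which gives (\ref{e_a}) and (\ref{e_b}). The $j$th summand in (\ref{e_c}) is at most $\sigma_j^q/\mu$, which gives (\ref{e_c}). Theorem~\ref{t_up} bounds the error by $L\|s\|_{\ell_p}$. This is the claim for $p\ge2$. For $p\le2$, use $(2-q/2)p=q$ and $2/q=1/2+1/p$.

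\appendix
\section{Sign matrices that are far from sparse matrices}\label{s_app}
The lemma below is a trace norm analogue of the rigidity of generic matrices \cite{Val}. Its proof relies on two published results.
\begin{itemize}
\item \cite[Theorem 6.6]{Tal}: Let $f$ be convex and $\Lambda$-Lipschitz in the Euclidean norm, and evaluate it at independent random signs. Then $f$ deviates from its median by $u$ or more with probability at most $4\exp(-u^2/(16\Lambda^2))$.
\item \cite[Section 7.3]{Ver}: A $\rho\times h$ standard Gaussian matrix has expected two-norm at most $\sqrt\rho+\sqrt h$. By Jensen's inequality, a matrix of independent random signs then has expected two-norm at most $\sqrt{\pi/2}\,(\sqrt\rho+\sqrt h)$.
\end{itemize}

\begin{lemma}\label{l_rigid}
Let $\eta_0=10^{-6}$. For all integers $1\le\rho\le h$ there is $H\in\{\pm1\}^{\rho\times h}$ such that
$$\|H-S\|_*\ge\eta_0\,\rho\sqrt h$$
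for every real $S$ with at most $\eta_0\rho h$ non-zero entries.
\end{lemma}

\begin{proof}
Let $H$ have independent random signs. Fix a set $\Omega$ of $\lfloor\eta_0\rho h\rfloor$ positions, and let $f(H)$ be the trace norm distance from $H$ to the matrices supported on $\Omega$. The function $f$ is convex, and $\sqrt\rho$-Lipschitz in the Frobenius norm.

Let $Z$ be $H$ with the entries in $\Omega$ set to zero. By duality of the trace norm and the two-norm, $f(H)\ge\tr(Z^TH)/\|Z\|_2\ge\rho h/(2\|Z\|_2)$. Jensen's inequality gives $\mathbb E\|Z\|_2\le\mathbb E\|H\|_2<3\sqrt h$. So $f(H)\ge\rho\sqrt h/12$ with probability above $1/2$. This proves the lemma if $\eta_0\rho h<1$, since then $\Omega$ is empty.

Otherwise, concentration shows that $f(H)\le\rho\sqrt h/24$ has probability at most $4e^{-\rho h/9216}$. There are at most $(e/\eta_0)^{\eta_0\rho h}$ sets $\Omega$, and $4\le4^{\eta_0\rho h}$. The probability that this event occurs for some $\Omega$ is thus at most
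$$\exp\Big(\rho h\,\big(\eta_0\ln(4e/\eta_0)-1/9216\big)\Big)<1.$$
\end{proof}

\end{document}
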